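# HALF OF THE RESOLVANTS: A TIGHT LIMIT ON COMPILING TYPED FEATURE STRUCTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A typed feature structure can be compiled into the list of its resolvants, after which plain unification tests descriptions for consistency. In this paper, I determine how far that list can be shortened in the worst case. I allow any list of untyped terms, provided that unification detects inconsistency exactly and that a resolved feature structure gets only one term.

For each rational and computable signature, half as many terms as resolvants (rounded up) suffice, each of linear size when a feature counts as one symbol. For one finite signature, whose satisfiability problem takes only polynomial time, some feature structure with $O(r)$ states and $2^r$ resolvants needs $2^{r-1}$ terms, unless some feature structure with $O(r)$ states gets a term of size at least $2^{2^r}$. Conversely, for each finite signature, doubly exponential size reduces every list to at most one term. No complexity assumption is used.

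## 1. INTRODUCTION

A description often leaves a choice open. For example, 'its subject and its verb agree in number' is true of a clause in which both are singular, and of a clause in which both are plural. A system can list such cases in advance and try them in turn, or it can look for a single term that covers several cases at once.

[King 1994] gives the first method a semantics. Its function RES lists the *resolvants* of a typed feature structure, and the Troll system applies RES at compile time so that unification suffices at run time. The list can be exponentially long. [Gerdemann and King 1994] compact it by named disjunction and unfilling, and [Mellish 1988], [Gerdemann 1995] and [Penn 2002] study encodings of descriptions as terms. I ask how much any such encoding can gain over RES.

The lower bounds that I know of concern the time needed to decide satisfiability, which is NP-complete (see [Carpenter and King 1995] and [Penn 2001]). They are conditional on P ≠ NP, they do not count cases, and they say nothing about signatures for which satisfiability is easy. In this paper, I obtain an exact and unconditional count.

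- For each rational and computable signature, every two resolvants can share one small term (theorem 5).
- For each finite signature, all the resolvants can share one term of doubly exponential size (theorem 6).
- For one finite signature, the first result cannot be improved by a single term until terms become doubly exponential (theorem 14). This holds for every encoding that gives each resolved feature structure one term, and so for every encoding that never lists more terms than RES does.

The closest earlier method is that of [Bessiere et al. 2009], who use monotone circuits to bound the size of clausal decompositions of constraints. Their decompositions offer no choice among alternatives. Here there are exponentially many alternatives, and the right one may depend on every other description present. I remove that dependence with a shattering lemma of [Daniely et al. 2015] and an error-correcting code of [Spielman 1996], and only then apply the monotone circuit lower bound of [Göös et al. 2019].

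## 2. COMPILATIONS

I first recall what I need from [King 1994]. A *signature* has a set of states, which I take to be infinite, a partial order $\preceq$ of types, a set of attributes, and a partial appropriateness function $\mathfrak F$. If $\mathfrak F(\tau,\alpha)$ is defined and $\tau\preceq\tau'$, then $\mathfrak F(\tau',\alpha)$ is defined and $\mathfrak F(\tau,\alpha)\preceq\mathfrak F(\tau',\alpha)$. The maximal types are the *species*.

In an interpretation, each object $u$ has a species $S(u)$. The value $\alpha(u)$ is defined iff $\mathfrak F(S(u),\alpha)$ is defined, and then $\mathfrak F(S(u),\alpha)\preceq S(\alpha(u))$.

A *feature structure* $F=\langle Q,q,\delta,\theta\rangle$ is a finite deterministic automaton over the attributes, with each state reachable from the root $q$, and with an output function $\theta$ from states to types. $F$ is *true of* $u$ iff some map $h$ from $Q$ to objects satisfies
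$$h(q)=u,\qquad h(\delta(p,\alpha))=\alpha(h(p)),\qquad \theta(p)\preceq S(h(p))$$
for each state $p$ and each transition. Such a map is unique. Feature structures are *jointly satisfiable* iff all are true of one object in one interpretation.

$F$ is *resolved* iff each $\theta(p)$ is a species and, for each transition, $\mathfrak F(\theta(p),\alpha)$ is defined and $\mathfrak F(\theta(p),\alpha)\preceq\theta(\delta(p,\alpha))$. A *resolvant* of $F$ is a resolved feature structure $\langle Q,q,\delta,\rho\rangle$ with $\theta(p)\preceq\rho(p)$ for each $p$. I write $\mathrm{res}(F)$ for the number of resolvants of $F$.

A signature is *rational* iff some species lies above each value of $\mathfrak F$ at a species. It is *computable* iff its states, types and attributes are countable, its species are finite in number, and $\preceq$ and $\mathfrak F$ are effective. I call it *finite* iff it has finitely many types and attributes. A finite signature is rational.

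**Proposition 1** ([King 1994]). *$F$ is true of $u$ iff some resolvant of $F$ is true of $u$. In a rational signature, each resolved feature structure is satisfiable. In a computable signature, the resolvants of $F$ can be listed effectively.*

The target of compilation knows nothing of types. Fix countably infinite sets of *features* and *atoms*.

**Definition 2.** *$t$ is a term iff $t$ is a finite deterministic automaton over the features, each state of $t$ is reachable from its root, and some states of $t$ are labelled with one atom each.*

The *size* of a term or feature structure is its number of states plus its number of transitions.

**Definition 3.** *A finite family of terms unifies iff some equivalence relation $\sim$ on the disjoint union of their states is such that*

- *(U1) all the roots are equivalent,*
- *(U2) if $p\sim p'$ and both have a transition for a feature $f$, then their $f$-successors are equivalent, and*
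- *(U3) no two states labelled with different atoms are equivalent.*

A family unifies iff the least equivalence relation satisfying (U1) and (U2) satisfies (U3). Each subfamily of a family that unifies also unifies. Unification of first-order terms without the occurs check is a special case, with function symbols as atoms and argument positions as features.

**Definition 4.** *$e$ is a compilation iff $e$ assigns each feature structure a finite set of terms, and*

- *(C1) for each $m\ge1$ and all distinct $F_1,\dots,F_m$, these are jointly satisfiable iff some $t_1\in e(F_1),\dots,t_m\in e(F_m)$ unify, and*
- *(C2) if $F$ is resolved then $e(F)$ has at most one member.*

In a rational and computable signature, RES is a compilation, with attributes as features and species as atoms. Condition (C2) follows from $|e(F)|\le\mathrm{res}(F)$, since a resolved feature structure is its own only resolvant. A compilation need not be effective, its terms need not resemble $F$, and a term need not stand for any fixed set of resolvants.

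## 3. SHORTER LISTS

A choice between two resolvants is a named disjunction with two branches, in the sense of [Gerdemann and King 1994]. Unification can manage such choices without search.

**Theorem 5.** *Each rational and computable signature has an effective compilation in which each $F$ has $\lceil\mathrm{res}(F)/2\rceil$ terms, each of size linear in the size of $F$.*

**Proof.** Take distinct features for the attributes, for the species, for a symbol $\mathsf{NEG}$, and for each pair $\langle F,i\rangle$ of a feature structure and a number. Split the output functions of the resolvants of $F=\langle Q,q,\delta,\theta\rangle$ into pairs, pairing the last with itself if necessary.

The term for the $i$th pair $\langle\rho,\rho'\rangle$ has the root $q$, the states $Q$ and the transitions $\delta$. I call these states *ordinary*. It also has four *Boolean* states $1,0,x,\bar x$, of which the first two are labelled with the atoms 1 and 0. Its further transitions are as follows.

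- $\mathsf{NEG}$ exchanges $1$ with $0$, and $x$ with $\bar x$.
- The feature $\langle F,i\rangle$ takes $x$ to $1$, and $\bar x$ to $0$.
- Each species $\sigma$ takes each $p\in Q$ to $1$ if both of $\rho(p),\rho'(p)$ equal $\sigma$, to $x$ if only $\rho(p)$ does, to $\bar x$ if only $\rho'(p)$ does, and to $0$ if neither does.

Omit $x$ and $\bar x$ if $\rho=\rho'$. The size bound and (C2) are immediate.

A *valuation* of this term makes $1$ true, $0$ false, and exactly one of $x,\bar x$ true. It *selects* $\rho'$ if it makes $\bar x$ true, and $\rho$ otherwise. Under each valuation,

($*$) the $\sigma$-successor of $p$ is true iff the selected function assigns $\sigma$ to $p$.

Suppose that $F_1,\dots,F_m$ are true of $u$. For each $F_j$, choose a term and a valuation that selects a resolvant true of $u$. Relate two ordinary states iff they are mapped to the same object, and two Boolean states iff they have the same truth value. Then (U1) and (U3) hold. Condition (U2) is clear for attributes and for $\mathsf{NEG}$, and follows from ($*$) for species. It holds for $\langle F_j,i\rangle$ because only two states have that feature, and they are unrelated.

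Conversely, suppose that terms for $F_1,\dots,F_m$ unify, and let $\sim$ be the least relation that witnesses this. The targets of each feature are all ordinary or all Boolean, so $\sim$ never relates states of different kinds.

By (U2), $\mathsf{NEG}$ induces an involution on the Boolean classes. It fixes no class, for otherwise some term has $1\sim0$ or $x\sim\bar x$, and the latter gives $1\sim0$ by that term's feature $\langle F_j,i\rangle$. So the Boolean classes come in pairs. If one class of a pair contains a state labelled 1, then the other contains a state labelled 0, and hence none labelled 1. Make one class of each pair true and the other false, so that each state labelled 1 is true.

This gives each term a valuation, and so selects a resolvant of each $F_j$. By ($*$) and (U2), equivalent ordinary states receive the same species. The quotient of the selected resolvants by $\sim$ is therefore a resolved feature structure. By proposition 1 it is true of some object, and each $F_j$ is true of that object. ∎

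If size is no concern, the list can be dispensed with. The next proof uses the chains of identified variables that [Mellish 1988] attributes to Colmerauer.

**Theorem 6.** *Each finite signature has a compilation in which each feature structure with $n$ states has at most one term, of size $2^{2^{O(n)}}$.*

**Proof.** For paths $\pi,\pi'$ and a type $\tau$, the *fact* $\pi\doteq\pi'$ is true of $u$ iff both paths lead from $u$ to the same object. The fact $\pi:\tau$ is true of $u$ iff $\pi$ leads from $u$ to an object $u'$ with $\tau\preceq S(u')$. An *$n$-fact* is a fact whose paths have length at most $n$. There are $2^{O(n)}$ of them.

If $F$ has $n$ states, let $\Phi(F)$ comprise the $n$-facts $\pi\doteq\pi'$ and $\pi:\theta(p)$ such that $\pi$ and $\pi'$ run to a common state $p$. Each state is reached by a path shorter than $n$, so each transition ends a path of length at most $n$. Hence $F$ is true of $u$ iff each member of $\Phi(F)$ is.

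Fix an order on the facts, and build a term $B_n$ as follows.

- For each $n$-fact $A$, two features peculiar to $A$ take the root to states $l_A$ and $r_A$.
- For each nonempty unsatisfiable set $U=\{A_1<\dots<A_k\}$ of $n$-facts, there are states $v_{U,0},\dots,v_{U,k}$. The first is labelled 0 and the last is labelled 1. A feature peculiar to $U$ takes $l_{A_j}$ to $v_{U,j-1}$, and $r_{A_j}$ to $v_{U,j}$.

$B_n$ has size $2^{2^{O(n)}}$ and is contained in $B_{n+1}$. For a set $\Phi$ of facts, let $\approx_\Phi$ be the equivalence relation generated by $l_A\approx r_A$ for $A\in\Phi$, and by $v_{U,j-1}\approx v_{U,j}$ for $A_j\in\Phi$. It satisfies (U2), and it relates $v_{U,0}$ to $v_{U,k}$ iff $U\subseteq\Phi$. So it satisfies (U3) if $\Phi$ is satisfiable.

Give an unsatisfiable $F$ no term. Give a satisfiable $F$ with $n$ states the quotient of $B_n$ by $\approx_{\Phi(F)}$.

Consider satisfiable $F_1,\dots,F_m$, where $F_1$ has the most states, and let $\Phi=\bigcup_j\Phi(F_j)$. If $\Phi$ is satisfiable, then $\approx_\Phi$ induces a relation that unifies their terms. If not, then the term of $F_1$ contains the chain for $U=\Phi$. Each $A\in\Phi$ has $l_A=r_A$ in one of the terms, so (U1) and (U2) force $l_A\sim r_A$ in the term of $F_1$. By (U2) the whole chain is equivalent, which violates (U3). ∎

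Both theorems use unboundedly many features. Spelling the features in a prefix-free binary code yields possibly cyclic first-order terms over a fixed vocabulary. The terms of theorem 5 then have size polynomial in the written length of $F$, and the bound of theorem 6 is unchanged.

## 4. PORTS AND WIRINGS

I now construct feature structures in which any three resolvants exhibit the constraint 'exactly one of three'. Sums of bits are taken modulo 2.

**Definition 7.** *The parity signature has*

- *a least type $\bot$, with the types $\mathit{cell}$, $\mathit{bit}$ and $\mathit{gate}$ immediately above it,*
- *the types $0,1$ above $\mathit{bit}$, and the types $00,01,10,11$ above $\mathit{gate}$,*
- *attributes $\mathsf L,\mathsf R,\mathsf{VAL},\mathsf{OP}$, appropriate to $\mathit{cell}$ with values $\mathit{cell},\mathit{cell},\mathit{bit},\mathit{gate}$ respectively, and*
- *attributes $\mathsf{IN}_1,\mathsf{IN}_2,\mathsf{OUT}$, appropriate to $\mathit{gate}$ with value $\mathit{bit}$, and to each type $ab$ with values $a$, $b$ and $a+b$ respectively.*

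Each transition dictates whether its ends are cells, bits or gates. If these demands agree with one another and with the output function, what remains of satisfiability is a system of linear equations. So satisfiability in the parity signature takes polynomial time.

An *affine circuit* is a sequence of wires, each of which is an input, the constant 1, or the sum of two earlier wires, not necessarily distinct.

**Lemma 8.** *For some constant $c$ and each $r\ge2$, there is an affine circuit with $r$ inputs and at most $cr$ wires that has the following property. For any three distinct input vectors $a_1,a_2,a_3$, there are wires $x_1,x_2,x_3$ such that*

- *$x_1+x_2+x_3=1$ on every input vector, and*
- *$x_j=1$ on $a_i$ iff $i=j$.*

**Proof.** By [Spielman 1996], there is a constant $\gamma>0$ such that, for each $r$, some linear map $E:\{0,1\}^r\to\{0,1\}^\ell$ with $\ell=O(r)$ is computed by $O(r)$ binary sum gates and sends distinct vectors to words that differ in at least $\gamma\ell$ places.

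Call a set of places *large* iff it has at least $\gamma\ell/2$ members. Draw $\lceil8/\gamma^2\rceil\ell$ ordered pairs of places independently and uniformly. For fixed large sets $I$ and $I'$, the probability that no pair falls in $I\times I'$ is at most $\exp(-2\ell)$. There are at most $4^\ell$ choices of $I$ and $I'$, and $4^\ell\exp(-2\ell)<1$. So some list of $O(r)$ pairs meets every such product.

The circuit computes $E$ and, for each listed pair $\langle i,i'\rangle$, all eight affine functions of the bits $E_i$ and $E_{i'}$.

Given $a_1,a_2,a_3$, let $I_j$ be the set of places where $E(a_j)$ differs from both other words. For $j\ne j'$, the distance between $E(a_j)$ and $E(a_{j'})$ is $|I_j|+|I_{j'}|$. So at least two of the three sets are large, say $I_1$ and $I_2$. Take a listed pair $\langle i,i'\rangle\in I_1\times I_2$, and put
$$x_1=E_i+E_i(a_3),\qquad x_2=E_{i'}+E_{i'}(a_3),\qquad x_3=1+x_1+x_2.$$
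These wires have both properties. ∎

For each $r$, fix such a circuit, with wires numbered $1,\dots,m$.

**Definition 9.** *$D_r$ is the feature structure with root $c_1$ that has, for each wire $j$,*

- *states $c_j$ and $d_j$ of type $\mathit{cell}$,*
- *a state $b_j$, of type $1$ if wire $j$ is the constant and of type $\mathit{bit}$ otherwise,*
- *transitions $\delta(c_j,\mathsf R)=d_j$, $\delta(d_j,\mathsf{VAL})=b_j$ and, if $j<m$, $\delta(c_j,\mathsf L)=c_{j+1}$, and*
- *if wire $j$ is the sum of wires $i$ and $i'$, a state $\delta(c_j,\mathsf{OP})$ of type $\mathit{gate}$, from which $\mathsf{IN}_1,\mathsf{IN}_2,\mathsf{OUT}$ lead to $b_i,b_{i'},b_j$ respectively.*

The species of the input states can be chosen freely, and they determine all the others. So $D_r$ has one resolvant for each input vector.

Fix a number $k\ge1$, and call each $w\in\{\mathsf L,\mathsf R\}^k$ an *address*. I write $D_r^w$ for $D_r$ placed at the end of a path $w$ of new states of type $\mathit{cell}$. It has at most $k+4cr$ states and exactly $2^r$ resolvants.

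I call the path $w\mathsf L^{j-1}\mathsf R$ the *port* for wire $j$ at $w$. No port is a proper prefix of another. The *value* of a port $\pi$ in an object $u$ of species $\mathit{cell}$ is the species of the object to which $\pi\mathsf{VAL}$ leads from $u$. If $D_r^w$ is true of $u$, then the values in $u$ of the ports at $w$ are the values of the wires on some input vector.

**Definition 10.** *A wiring is a feature structure obtained from a nonempty set of ports, partitioned into blocks of which some are marked, by*

- *forming the tree of the prefixes of the ports, with each state of type $\mathit{cell}$,*
- *identifying the ends of the ports in each block, and*
- *adding a $\mathsf{VAL}$ transition from the end of each marked block to a state of type $0$.*

I fix one wiring for each such marked partition. A wiring equates bits without mentioning them, since it identifies the cells above them. Each wiring is therefore resolved, and has exactly one term in each compilation.

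I say that an object *obeys* a wiring iff ports in the same block have the same value in it, and ports in marked blocks have value 0. An object of which a wiring is true obeys that wiring. The converse holds for the following objects.

**Lemma 11.** *For each nonempty set $W$ of addresses and each $y:W\to\{0,1\}^r$, there is an object $u_y$ such that*

- *for each $w\in W$, $D_r^w$ is true of $u_y$, and the ports at $w$ have the values of the wires on $y(w)$, and*
- *each wiring on ports at addresses in $W$ that $u_y$ obeys is true of $u_y$.*

**Proof.** Form the tree of the prefixes of $W$, with states of type $\mathit{cell}$. At the end of each $w$, place the resolvant of $D_r$ for the input $y(w)$. Across all the copies, identify the states $b_j$ of equal species, and then the states $d_j$ with equal $\mathsf{VAL}$ successors.

No transition leaves a state $b_j$, and only $\mathsf{VAL}$ leaves a state $d_j$. So the result is a resolved feature structure, and by proposition 1 it is true of some object $u_y$. Ports with equal values lead from $u_y$ to the same object, which gives the second claim. ∎

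## 5. A LOWER BOUND

Let $B$ and $W$ be finite sets, and let $Y$ be a set of functions from $W$ to $B$. I say that $Y$ *shatters* $J\subseteq W$ iff there are three-element sets $T_w\subseteq B$, for $w\in J$, such that each member of $\prod_{w\in J}T_w$ extends to a member of $Y$.

The next lemma is a form of the generalised Sauer lemma of [Daniely et al. 2015] (see also [Charikar and Pabbaraju 2023]). I include a proof because the base 2 is the source of the exact threshold.

**Lemma 12.** *If $|B|=K$, $|W|=M$, and $Y$ shatters no set with more than $h$ members, then $|Y|\le2^M(1+MK^3)^h$.*

**Proof.** By induction on $M$, the case $M=0$ being clear. Fix $w\in W$, and let $Y'$ be the set of restrictions of members of $Y$ to $W\setminus\{w\}$. For each three-element $T\subseteq B$, let $Y_T$ comprise the members of $Y'$ that extend to a member of $Y$ with each value in $T$ at $w$. Since $i\le2+\binom i3$ for each $i\ge1$,
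$$|Y|\le2|Y'|+\sum_T|Y_T|.$$

$Y'$ shatters no set with more than $h$ members. If $Y_T$ shatters $J$, then $Y$ shatters $J\cup\{w\}$. So if $h=0$, each $Y_T$ is empty and the claim follows. Otherwise put $a=1+(M-1)K^3$. By induction,
$$|Y|\le2^Ma^h+K^3\,2^{M-1}a^{h-1}\le2^M(a+K^3)^h.\qquad∎$$

A *monotone circuit* is built from inputs, constants, and binary conjunctions and disjunctions.

**Lemma 13.** *Consider a family of terms of total size $z$, of which some are always selected and each other is selected iff its own input bit is 1. Some monotone circuit of size $O(z^5)$ outputs 1 iff the selected terms do not unify.*

**Proof.** Compute the least relation satisfying (U1) and (U2) in rounds, with one gate per round for each pair of states. Initially, relate each state to itself, and relate two roots iff both their terms are selected. In each round, add the pairs that follow by one use of transitivity or of (U2).

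A round takes $O(z^3)$ gates, and $z^2$ rounds suffice. States of unselected terms stay related only to themselves. Output the disjunction of the final gates for pairs of states labelled with different atoms. ∎

There are $2N^3$ equations of the form $x+x'+x''=b$, with $x,x',x''$ among $N$ variables and $b\in\{0,1\}$. The function $\text{3XOR}_N$ has an input bit for each equation, and outputs 1 iff the equations whose bits are 1 have no common solution. [Göös et al. 2019] prove that, for some $\varepsilon>0$ and all sufficiently large $N$, each monotone circuit for $\text{3XOR}_N$ has size at least $2^{N^\varepsilon}$.

**Theorem 14.** *There are constants $C$ and $r_0$ such that, for each compilation $e$ of the parity signature and each $r\ge r_0$, at least one of the following holds.*

- *(a) Some $F$ with at most $Cr$ states has $\mathrm{res}(F)=2^r$ and $|e(F)|\ge2^{r-1}$.*
- *(b) Some feature structure with at most $Cr$ states has a term of size at least $2^{2^r}$.*

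**Proof.** Put
$$K=2^r,\qquad\kappa=\lceil2/\varepsilon\rceil,\qquad N=2^{\kappa r},\qquad k=(3\kappa+4)r,\qquad M=2^{k-r}=N^3K^3,$$
and use addresses of length $k$. Choose $C$, independently of $r$, so that each $D_r^w$ and each wiring on at most 15 ports has at most $Cr$ states.

If fewer than $M$ of the $2^k$ addresses $w$ have $|e(D_r^w)|<K/2$, then (a) holds. So suppose that $W$ is a set of $M$ addresses with $|e(D_r^w)|\le K/2-1$ for each $w\in W$. I derive (b).

*Step 1: fixing the terms.* Let $y:W\to\{0,1\}^r$. The feature structures $D_r^w$ for $w\in W$, together with all the wirings on ports at addresses in $W$ that $u_y$ obeys, form a finite set. By lemma 11, each is true of $u_y$. By (C1), there are terms $t_y(w)\in e(D_r^w)$ that unify together with the terms of all those wirings. By (C2), the term of a wiring does not depend on $y$.

There are $K^M$ functions $y$, and at most $(K/2-1)^M$ tuples $\langle t_y(w)\rangle_{w\in W}$. So one tuple $\langle t(w)\rangle_{w\in W}$ serves for each $y$ in a set $Y$ with
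$$|Y|\ge2^M(1-2/K)^{-M}\ge2^M\exp(2M/K).$$

*Step 2: finding independent triples.* By lemma 12, $Y$ shatters a set of size at least
$$\frac{2M}{K\ln(1+MK^3)}\ge\frac{2N^3K^2}{(3\kappa+6)r+1}.$$
For large $r$ this exceeds $9N^3$. So $Y$ shatters a set $J$ of exactly $N+8N^3$ addresses, with three-element sets $T_w$ of input vectors.

For each $w\in J$, lemma 8 applied to $T_w$ gives three wires. I call their ports at $w$ a *triple*. The triples have two properties.

- (P1) In each object of which $D_r^w$ is true, the values of the triple at $w$ sum to 1.
- (P2) However one port is chosen from each triple, there is a $y\in Y$ such that, in $u_y$, the chosen ports have value 1 and the other ports of the triples have value 0.

The first follows from lemma 8. The second follows from lemmas 8 and 11 and the shattering of $J$.

*Step 3: wiring the equations.* Allot one triple to each of the $N$ variables, and call its first port the *home* of the variable. Allot four further triples to each of the $2N^3$ equations. For the equation $x+x'+x''=b$, label the ports of its triples as follows.

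- If $b=1$, label three triples $\langle x,p_1,p_2\rangle$, $\langle x',p_2,p_3\rangle$ and $\langle x'',p_3,p_1\rangle$, and leave the fourth unused.
- If $b=0$, label the four triples $\langle x,p_1,p_2\rangle$, $\langle x',p_2,p_3\rangle$, $\langle v,p_3,p_1\rangle$ and $\langle x'',v,o\rangle$.

Here $p_1,p_2,p_3,v,o$ are new labels. Label the homes of $x,x',x''$ with their variables. The *wiring of the equation* has these ports, with one block for each label, and with the block of $o$ marked if there is one. It has at most 15 ports, and distinct equations have distinct wirings.

For a set $\mathcal E$ of equations, let $\mathcal T(\mathcal E)$ comprise the terms $t(w)$ for $w\in J$ and the terms of the wirings of the members of $\mathcal E$. I claim that $\mathcal T(\mathcal E)$ unifies iff $\mathcal E$ has a solution.

Suppose that $\mathcal T(\mathcal E)$ unifies. By (C1), some object satisfies each $D_r^w$ with $w\in J$ and each of those wirings. Give each variable the value of its home in that object. For an equation in $\mathcal E$, add the instances of (P1) for its labelled triples. The labels $p_1,p_2,p_3,v$ cancel, and $o$ has value 0. Three triples thus give $x+x'+x''=1$, and four give $x+x'+x''=0$. So $\mathcal E$ has a solution.

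Conversely, fix a solution of $\mathcal E$, and consider an equation in $\mathcal E$. If $b=0$, put $v=1+x''$ and $o=0$, so that the fourth triple contains exactly one 1. In either case, the first labels of the first three triples sum to 1.

- If all three are 1, put $p_1=p_2=p_3=0$.
- Otherwise exactly one is 1. Give the value 1 to the $p_i$ that is absent from its triple, and 0 to the other two.

Each labelled triple now contains exactly one 1, and I choose that port. In the triple of a variable, choose the home if the variable is 1, and the second port if it is 0. Choose arbitrarily in all other triples.

By (P2), for some $y\in Y$, the object $u_y$ obeys the wiring of each member of $\mathcal E$. So $\mathcal T(\mathcal E)$ is a subfamily of a family that unifies by step 1. This proves the claim.

*Step 4: counting.* Let $L$ be the size of the largest of the terms $t(w)$, $w\in J$, and the terms of the $2N^3$ wirings. These terms have total size at most $11N^3L$. By the claim and lemma 13, $\text{3XOR}_N$ has a monotone circuit of size $O((N^3L)^5)$.

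For large $r$, that size is at least $2^{N^\varepsilon}\ge2^{2^{2r}}$. Since $N=2^{\kappa r}$, it follows that $L\ge2^{2^r}$ once $r$ exceeds a bound that does not depend on $e$. So (b) holds. ∎

The proof shows more than the existence of one bad feature structure. If (b) fails, then $D_r^w$ needs $2^{r-1}$ terms at all but a fraction $2^{-r}$ of the addresses. Theorem 5 gives it exactly that many.

**Corollary 15.** *In the parity signature, for feature structures with at most $n$ states,*

- *the least worst-case total size of the terms of a feature structure, over all compilations, is $2^{\Theta(n)}$, and*
- *the least worst-case size of a term, over all compilations that give each feature structure at most one term, is $2^{2^{\Theta(n)}}$.*

**Proof.** The lower bounds follow from theorem 14 with $r=\lfloor n/C\rfloor$. The upper bounds follow from theorems 5 and 6. ∎

The proof of theorem 14 uses only two properties of unification: failure persists when terms are added, and failure has monotone circuits of polynomial size. So the theorem still holds if the run-time test includes an occurs check or inequations between states. It also asks of a compilation only that it handle conjunction at the root, which is less than a parser requires. The upper bounds are claimed only for that same task. Condition (C2) is used in step 1, and I do not know whether the exponential bound of corollary 15 survives without it.

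These are worst-case results, and they are consistent with the report in [Gerdemann and King 1994] that practical grammars introduce few disjunctions. They also count alternatives, however those are stored: a system may keep its alternatives implicit and search among them at run time. But a system that, like Troll, resolves at compile time and then only unifies can guarantee to halve the list that RES produces, and cannot guarantee more without terms of doubly exponential size.
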